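# Masked Diffusion with Learned Unmasking: Universal Approximation in Θ(log log n) Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion sampler writes a string of $n$ symbols in a sequence of steps. Within a step the positions act independently, and a written symbol is never changed. Published analyses of these samplers give a worst-case number of steps linear in $n$, but they prescribe the unmasking schedule and take the symbol probabilities from the marginals of the target. We determine the order of the worst-case number of steps when both the unmasking probabilities and the symbol probabilities can be chosen. Over a fixed alphabet, every distribution can be approximated within total variation distance $\delta$ in $O(\log\log n+\log(1/\delta))$ steps, without remasking, auxiliary positions or latent noise. Conversely, some distributions need $\Omega(\log\log n)$ steps for any fixed error below one. We treat the sampler as a stochastic feedforward network in which the pattern of masks serves as the hidden layer. The main technical tool is a weighted Sauer–Shelah lemma.

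## 1 Introduction

Masked diffusion models (Austin et al., 2021; Sahoo et al., 2024; Shi et al., 2024) start from a fully masked string and fill in several positions per network evaluation. Symbols written in the same step are conditionally independent, and mistakes cannot be undone. How much parallelism survives these two restrictions is a basic question about the model. Feng et al. (2025) showed that the standard sampler can need linearly many steps. Recent samplers learn which positions to unmask, using an independent coin for each position (Jazbec et al., 2025), and some train the symbol predictor together with this policy (Chen, Jiao et al., 2025). How many steps does this class need in order to approximate every distribution?

Our approach comes from the analysis of stochastic feedforward networks by Merkh and Montúfar (2019). They build arbitrary distributions from factorizing layers by sharing the mass of each state among its successors. In their shallow construction, one layer tosses independent coins and the next decodes the outcome into correlated symbols. In the other direction, they observe that a narrow layer supplies few product components to the next one.

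An unmasking sampler is such a network with no spare units, since every unit must end up holding an output symbol. However, the target does not prescribe *when* a symbol is written. The pattern of masks can therefore hold coins for the next layer to decode, and the problem becomes how quickly these coins can be accumulated. We obtain the following.

- *Over a fixed alphabet, samplers with $O(\log\log n+\log(1/\delta))$ steps approximate every distribution on strings of length $n$ within total variation distance $\delta$.*

- *There are distributions on binary strings for which every sampler with at most $1.44\log_2\ln n$ steps has error tending to one.*

Section 2 reviews related work and Section 3 defines the model. Section 4 states the results. The upper bound is proved in Section 5 and the lower bound in Section 6. Section 7 lists open problems.

## 2 Overview of Previous Works and Results

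Probability mass sharing was introduced for deep belief networks by Sutskever and Hinton (2008) and refined by Le Roux and Bengio (2010) and Montúfar and Ay (2011). Merkh and Montúfar (2019) extended it to Markov kernels. In those works the units can be overwritten, and the restriction is that each computes a sigmoid of an affine function. Here the conditional probabilities are unrestricted, and each unit can be written only once.

For masked diffusion, Feng et al. (2025) prove a linear lower bound for a hidden Markov model on 16 symbols. They assume a prescribed schedule and a predictor close to the true conditional marginals. Chen, Cong and Li (2025), Lavenant and Zanella (2025) and Wainwright (2026) bound the error of marginal-based samplers by information-theoretic properties of the target, which gives few steps for suitable targets. Hayakawa et al. (2025) and Yoo et al. (2026) give lower bounds on the error caused by factorization, and respond by adding latent noise to the model. Jiang et al. (2025) simulate parallel sampling circuits using additional scratch positions. For the class considered here, we know of no published upper bound better than linear and no published lower bound that grows with $n$.

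A different line of work accesses an unknown target through an oracle for its marginals. Anari et al. (2024) sample in $\tilde O(n^{2/3})$ rounds by making many queries per round and discarding wrong guesses. Chen and Wang (2026) prove a nearly linear query lower bound for approximate oracles. Our question is one of representational power, so the sampler may depend on the target.

Our proofs adapt several classical ideas. Lemma 4 is a soft covering argument (Wyner, 1975; Han and Verdú, 1993). Lemma 6 combines the induction in Pajor's (1985) form of the Sauer–Shelah lemma with the tensorization used for reverse hypercontractivity (Borell, 1982). Lemma 7 uses the standard sequential coupling with a product measure (see Liggett et al., 1997), and its dichotomy is in the spirit of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015).

## 3 Markov Kernels and Unmasking Samplers

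### Partial Strings

Fix an alphabet $[q]=\{1,\dots,q\}$ with $q\ge2$, and a mask symbol $*$. A *state* is a string $z\in([q]\cup\{*\})^n$. Position $i$ is *revealed* if $z_i\ne *$, and $|z|$ is the number of revealed positions. The state is *complete* if $|z|=n$. We write $z\preceq x$, and call $x\in[q]^n$ a *completion* of $z$, if $x$ agrees with $z$ on the revealed positions. A target distribution $p$ on $[q]^n$ is regarded as a distribution on complete states.

### Unmasking Samplers

An *unmasking kernel* is a Markov kernel on states of the form

$$\kappa(z'\mid z)=\prod_{i=1}^n\kappa_i(z_i'\mid z),\qquad \kappa_i(z_i\mid z)=1\ \text{ whenever } z_i\neq *.$$

Thus each masked position has an unmasking probability and a distribution over symbols, both depending arbitrarily on the current state. A *sampler with $T$ steps* is a sequence $\kappa^1,\dots,\kappa^T$ of unmasking kernels. It defines a Markov chain $Z_0,\dots,Z_T$ with $Z_0=(*,\dots,*)$. We denote the law of $Z_t$ by $\mu_t$. The *error* is $\|\mu_T-p\|_{TV}$, so an incomplete output counts as a failure.

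The class contains the usual masked diffusion samplers with independent unmasking, learned Bernoulli policies, and all rules that select positions as a function of the state, such as thresholds on the predicted confidence. Revealing one position at a time from its conditional distribution represents any target exactly in $n$ steps.

## 4 Results for Unmasking Samplers

**Theorem 1.** *For every $q\ge2$ there is a constant $C_q$ with the following property. For all $n\ge3$, $\delta\in(0,1/2]$ and distributions $p$ on $[q]^n$, some sampler with at most $C_q(\ln\ln n+\ln(1/\delta))$ steps has error at most $\delta$.*

The dependence on $n$ is optimal.

**Theorem 2.** *Let $\tau=(1+\sqrt5)/2$, and fix $q\ge2$ and $\eta\in(0,1)$. There are distributions $p_n$ on $\{1,2\}^n\subseteq[q]^n$ for which the smallest error of a sampler with at most $(1-\eta)\log_\tau\ln n$ steps tends to $1$ as $n\to\infty$.*

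**Corollary 3.** *For fixed $q\ge2$ and $\delta\in(0,1)$, the smallest number of steps that suffices to approximate every distribution on $[q]^n$ within error $\delta$ is $\Theta(\log\log n)$.*

The same holds for conditional distributions given a prompt that the kernels can read, by applying the results to each prompt.

## 5 Proofs for the Upper Bound

The proof of Theorem 1 has four parts.

- We measure the randomness that the state has beyond what the final string determines, and call it the seed. A seed of size $B$ lets the next step act as if it had $B/2$ nats of additional information about that string.
- One step can always double a seed that is below a small multiple of $n$.
- For each large factor $R$, one step can multiply the seed by $R$, unless its size lies in one of $q$ intervals with endpoint ratio $R^{O(1)}$. Each of the factors $R_0,R_0^2,R_0^4,\dots$ is then the best available one for only $O(1)$ steps.
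- Once the seed has linear size, $O(1)$ steps complete the string.

### 5.1 Notation

Constants in $O(\cdot)$ depend only on $q$. We may assume that $n$ is large in terms of $q$, and that $\ln(1/\delta)\le c_1n$ for a sufficiently small $c_1=c_1(q)>0$. Otherwise the exact sampler with $n$ steps proves the theorem. Put

$$\epsilon=\frac{\delta}{\ln n},\qquad c=q^{-72},\qquad \Lambda(M)=64\ln q\cdot\ln\frac{8M}{\epsilon}.$$

We reserve a set $A$ of $a=\lfloor cn/(4\ln q)\rfloor$ positions, which stay masked until the last steps. Inequalities between measures are pointwise.

We use the Chernoff bounds in the following form. If $W$ is a sum of independent $[0,1]$-valued variables with $\mathbb EW=\lambda\le\lambda'$, then

$$\Pr(W\le\lambda/2)\le e^{-\lambda/8},\qquad \Pr(W\ge2\lambda')\le e^{-\lambda'/3}.\tag{1}$$

### 5.2 Probability Mass Sharing

For a nonnegative measure $P$ on pairs $(z,x)$ with $z\preceq x$, write $P_Z$ and $P_X$ for its marginals and $\|P\|$ for its mass. We call $P$ a *partial coupling* for $\mu_t$ if $P_Z\le\mu_t$ and $P_X\le p$. If all states in its support are complete, then $P_Z=P_X$, and hence

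$$\|\mu_t-p\|_{TV}\le1-\|P\|.\tag{2}$$

We say that $P$ has *seed $B$* on a set of strings if $P(z,x)\le e^{-B}p(x)$ for every $x$ in the set and every incomplete $z$.

Let $\rho$ be a distribution on the completions of $z$. A *move* for $\rho$ at $z$, with *cost* $b$ and *gain* $g$, consists of a possible row $\nu=\kappa(\cdot\mid z)$ of an unmasking kernel and a measure $\Gamma$ on pairs $z'\preceq x$ such that

$$\|\Gamma\|\ge1-\epsilon,\qquad\Gamma_Z\le\nu,\qquad\Gamma_X\le e^b\rho,$$

and

$$\Gamma(z',x)\le e^{-g}\big(\rho(x)+\Gamma_X(x)\big)\quad\text{for all incomplete }z'.$$

A move shares the mass of $z$ according to a product distribution, and may serve only a small part of $\rho$. The next lemma shows that different states can serve different parts, so that together they cover the target.

**Lemma 4.** *Partition $[q]^n$ into at most $M$ classes, each with its own numbers $B,B'\ge\Lambda(M)$. Let $P$ be a partial coupling for $\mu_t$ with seed $B$ on each class. Call a distribution $\rho$ relevant at an incomplete state $z$ if it is supported on strings $x$ of a single class with $P(z,x)>0$, and*

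$$\rho\le M\epsilon^{-2}(2qn)^{|z|}\,p.\tag{3}$$

*Suppose that a move of cost $B/2$ and gain $2B'$ is given for every such $z$ and $\rho$. Then there are a kernel $\kappa^{t+1}$ and a partial coupling $P'$ for $\mu_{t+1}$ with seed $B'$ on each class and $\|P'\|\ge\|P\|-5\epsilon$. Every pair in the support of $P'$ with an incomplete state lies in the support of one of the given moves.*

*Proof.* Pairs with a complete state are kept unchanged. Discard the incomplete states with $P_Z(z)<\epsilon(2qn)^{-|z|}$. At most $(qn)^k$ states have $|z|=k$, so this loses mass at most $2\epsilon$.

Fix a remaining incomplete state $z$, and let $\rho_z=P(z,\cdot)/P_Z(z)$. We decompose $\rho_z$ one class at a time. Let $r$ be the part of $\rho_z$ on the class that has not yet been used. If $\|r\|\ge\epsilon/M$, then $\rho=r/\|r\|$ satisfies $\rho\le(M/\epsilon)\rho_z$ and is relevant. Take its move $(\nu,\Gamma)$ and subtract $\lambda\Gamma_X$ from $r$, where $\lambda=\|r\|e^{-B/2}$. The remainder is nonnegative, and its mass drops by at least a fixed positive amount. After finitely many repetitions in all classes we have moves $(\nu^w,\Gamma^w)$ and weights $\lambda_w$ with

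$$\sum_w\lambda_w\Gamma^w_X\le\rho_z,\qquad\sum_w\lambda_w\|\Gamma^w\|\ge1-\epsilon.$$

In particular $\sum_w\lambda_w\le1/(1-\epsilon)$.

Independently for each $z$, select move $w$ with probability $(1-\epsilon)\lambda_w$, and set $\kappa^{t+1}(\cdot\mid z)=\nu^w$ and $\Gamma^z=\Gamma^w$. If no move is selected, or if $z$ was discarded, use the identity row and set $\Gamma^z=0$. Let $\tilde P$ be the sum of $\sum_zP_Z(z)\Gamma^z$ and the complete part of $P$. Then

$$\tilde P_Z\le\mu_{t+1},\qquad\mathbb E\tilde P_X\le p,\qquad\mathbb E\|\tilde P\|\ge\|P\|-4\epsilon.$$

For fixed $x$, the random summands of $\tilde P_X(x)$ are independent and satisfy

$$0\le P_Z(z)\Gamma^z_X(x)\le e^{B/2}\frac M\epsilon P(z,x)\le e^{-B/2}\frac M\epsilon\,p(x)\le\epsilon^2p(x).$$

Thus $\operatorname{Var}\tilde P_X(x)\le\epsilon^2p(x)^2$, and $\mathbb E(\tilde P_X(x)-p(x))_+\le\epsilon p(x)$. Obtain $P'$ by scaling down $\tilde P(\cdot,x)$ to total mass $p(x)$ whenever its mass is larger. Then $P'$ is a partial coupling, and some selection gives $\|P'\|\ge\|P\|-5\epsilon$.

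Finally, for incomplete $z'$ the gain condition gives

$$\tilde P(z',x)\le e^{-2B'}\Big(\frac M\epsilon\,p(x)+\tilde P_X(x)\Big).$$

After scaling, $P'(z',x)\le e^{-2B'}(M/\epsilon+1)p(x)\le e^{-B'}p(x)$. ∎

### 5.3 Two Kinds of Moves

The first move doubles the seed and needs no assumption on the target.

**Lemma 5.** *Let $\Lambda(1)\le B\le cn$ and $|z|\le100B$. Every distribution $\rho$ on the completions of $z$ has a move of cost $B/2$ and gain $4B$, whose measure $\Gamma$ reveals at most $B$ new positions, all outside $A$.*

*Proof.* There are $m\ge n/2$ masked positions outside $A$. Put $k=B/(8\ln q)$, so that $k/m\le q^{-72}$. Let $S$ contain each of these positions independently with probability $k/m$, and draw $y\sim\rho$ independently. Call $S$ good for $y$ if

$$k/2\le|S|\le2k\qquad\text{and}\qquad\rho(x_S=y_S)\ge(\epsilon/2)q^{-|S|}.$$

This fails with probability at most $2e^{-k/8}+\epsilon/2\le\epsilon$. Fix a string $y$ for which it fails with probability at most $\epsilon$.

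Let $\nu$ write $y_S$ on the random set $S$. For good $S$ and the resulting state $z'$, put $\Gamma(z',x)=\nu(z')\rho(x\mid x_S=y_S)$. For such $S$ we have $\rho(x_S=y_S)\ge e^{-B/2}$, which gives the cost. We also have $\nu(z')\le(k/m)^{k/2}\le e^{-9B/2}$, so $\Gamma(z',x)\le e^{-4B}\rho(x)$. ∎

The second move writes one fixed symbol at many random positions. It will be easy to couple such a pattern with the target so that only a few symbols are wrong. The following lemma lets us remove the wrong symbols altogether while retaining exact independence. Subscripts denote marginals, and we use $1/0=\infty$ and $1/\infty=0$.

**Lemma 6.** *Let $0<\gamma\le1/2$, let $\beta$ be the law of $u$ independent Bernoulli$(\gamma)$ variables, and let $\pi$ be any distribution on $\{0,1\}^u$. For $V\subseteq[u]$ put*

$$\Phi_V=\Big(\mathbb E_{y\sim\beta_V}\sqrt{\beta_V(y)/\pi_V(y)}\Big)^{-1}.$$

*Then $\Phi_V\le1$. If $V$ contains each element independently with probability $\gamma/10$, then*

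$$\mathbb E_V\,\Phi_V\ \ge\ \sum_y\sqrt{\beta(y)\pi(y)}.$$

*Proof.* Put $\omega=\gamma/10$. We first show that every function $g\ge0$ of one Bernoulli$(\gamma)$ variable satisfies

$$\omega\,(\mathbb Eg^{-1})^{-1}+(1-\omega)(\mathbb Eg^2)^{1/2}\ge\mathbb Eg.\tag{4}$$

We may assume $\mathbb Eg=1$. Let $v=\operatorname{Var}g$. If $v\ge\gamma/4$, then $(1-\omega)^2(1+v)\ge(1-\gamma/5)(1+\gamma/4)\ge1$, and (4) holds. If $v<\gamma/4$, then $g\ge1/2$ at both points, and

$$\mathbb Eg^{-1}=1+\mathbb E[(g-1)^2/g]\le1+2v.$$

The left side of (4) is then at least $\omega(1-2v)+(1-\omega)(1+v/3)\ge1$.

For $f\ge0$ on $\{0,1\}^u$ define, with expectations under $\beta$,

$$\Phi_V(f)=\Big(\mathbb E\big[\,\mathbb E(f^2\mid y_V)^{-1/2}\big]\Big)^{-1}.$$

We claim that $\mathbb E_V\Phi_V(f)\ge\mathbb Ef$, and use induction on $u$. The case $u=0$ is trivial. Let $f_0,f_1$ be the restrictions of $f$ to the two values of the last coordinate. For $V'\subseteq[u-1]$ put $g(s)=\Phi_{V'}(f_s)$. Then

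$$\Phi_{V'\cup\{u\}}(f)=(\mathbb Eg^{-1})^{-1},\qquad\Phi_{V'}(f)\ge(\mathbb Eg^2)^{1/2}.$$

The identity follows from the definition. The inequality holds because the power mean $h\mapsto(\mathbb Eh^{-1/2})^{-2}$ is concave on nonnegative functions, by the reverse Minkowski inequality. Applying (4) and averaging over $V'$ proves the claim.

Now take $f=\sqrt{\pi/\beta}$. Then $\mathbb E(f^2\mid y_V)=\pi_V(y_V)/\beta_V(y_V)$, so $\Phi_V(f)=\Phi_V$. Also $\Phi_V(f)\le(\mathbb Ef^2)^{1/2}=1$ by the power mean inequality. ∎

We can now show that a symbol can be written at many positions at low cost, unless a modest amount of conditioning makes it rare on a large set.

**Lemma 7.** *Let $\sigma$ be a distribution on the completions of $z$, let $N$ be a set of masked positions, and let $j\in[q]$. Let $\gamma,\phi\in(0,1/2]$, and let $u\le|N|$ be a positive integer. Put*

$$b=2\phi u\ln(u+1)+2\ln(8/\epsilon),$$

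*and assume $\gamma^2u\ge200b$. Then at least one of the following holds.*

*(a) There is a move for $\sigma$ of cost $b$ with $\Gamma(z',x)\le e^{-\gamma^2u/60}\,\Gamma_X(x)$, whose measure $\Gamma$ reveals at most $2\gamma^2u/5$ new positions, all in $N$.*

*(b) For every positive integer $k\le\lceil\phi(|N|-u)/2\rceil$ there is a $k$-element set $N'\subseteq N$ on which, with $\sigma$-probability at least $\phi2^{-u-1}$, the symbol $j$ occurs at most $2\gamma k$ times.*

*Proof.* Let $x\sim\sigma$, and let $\chi_i$ be the indicator of $x_i=j$. For a sequence $i_1,\dots,i_u$ of distinct elements of $N$, put

$$r_l=\Pr(\chi_{i_l}=1\mid\chi_{i_1},\dots,\chi_{i_{l-1}}).$$

Call the index $l$ *blocked* if $r_l<\gamma$.

*Case 1: for every sequence, the expected number of blocked indices exceeds $\phi u$.* Average over a uniformly random sequence. We find $l$ and $i_1,\dots,i_{l-1}$ such that the fraction of remaining positions $i\in N$ with $\Pr(\chi_i=1\mid\chi_{i_1},\dots,\chi_{i_{l-1}})<\gamma$ has expectation greater than $\phi$. This fraction is at least $\phi/2$ with probability at least $\phi/2$. Hence some value of $(\chi_{i_1},\dots,\chi_{i_{l-1}})$ has probability at least $\phi2^{-u}$ and leaves at least $\phi(|N|-u)/2$ such positions. Let $N'$ consist of any $k$ of them. Markov's inequality, conditioned on this value, gives (b).

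*Case 2: for some sequence, the expected number of blocked indices is at most $\phi u$.* Using fresh coins, define $\xi\in\{0,1\}^u$ as follows. If $l$ is blocked, let $\xi_l$ be Bernoulli$(\gamma)$. Otherwise let $\xi_l$ be $\chi_{i_l}$ times a Bernoulli$(\gamma/r_l)$ variable. Given the earlier values of $\chi$ and $\xi$, we have $\xi_l=1$ with probability $\gamma$. Thus $\xi$ has the law $\beta$ of Lemma 6.

Put $\zeta_l=\xi_l\chi_{i_l}$, and let $\pi$ be the law of $\zeta$. With probability at least $1/2$ there are at most $2\phi u$ blocked indices. Let $\pi'\le\pi$ be the part of $\pi$ coming from this event. On the event, $\xi$ is obtained from $\zeta$ by changing at most $2\phi u$ zeros to ones, which cannot increase the $\beta$-probability. Therefore $\pi'\le(u+1)^{2\phi u}\beta$, and

$$\sum_y\sqrt{\beta(y)\pi(y)}\ge(u+1)^{-\phi u}\|\pi'\|\ge\alpha,\qquad\text{where }\alpha=\tfrac12(u+1)^{-\phi u}.$$

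Note that $e^{b/2}=4/(\epsilon\alpha)$, so $2e^{-b}\le\epsilon\alpha/2$.

By (1), the random set $V$ of Lemma 6 violates $\gamma u/20\le|V|\le\gamma u/5$ with probability at most $2e^{-\gamma u/80}\le2e^{-b}\le\alpha/2$. Since $\Phi_V\le1$, some $V$ in this size range has $\Phi_V\ge\alpha/2$. Fix it, and call $y\in\{0,1\}^V$ good if

$$\beta_V(y)\le e^b\pi_V(y)\qquad\text{and}\qquad\gamma^2u/40\le\sum_{l\in V}y_l\le2\gamma^2u/5.$$

Under $\beta_V$, the first condition fails with probability at most $(2/\alpha)e^{-b/2}=\epsilon/2$, by Markov's inequality. The second fails with probability at most $2e^{-\gamma^2u/160}\le\epsilon/2$.

Let $\nu$ write the symbol $j$ at each position $i_l$, $l\in V$, independently with probability $\gamma/2$. Define $\Gamma$ by the following experiment.

1. Draw $y\sim\beta_V$, and discard it unless it is good.
2. Draw $x$ from its conditional law given $\zeta_V=y$.
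3. Obtain $z'$ from $z$ by writing $j$ at each $i_l$ with $y_l=1$, independently with probability $1/2$.

Then $z'\preceq x$, $\|\Gamma\|\ge1-\epsilon$ and $\Gamma_Z\le\nu$. The first condition on $y$ gives $\Gamma_X\le e^b\sigma$. The second bounds the number of new positions and gives $\Gamma(z',x)\le2^{-\gamma^2u/40}\Gamma_X(x)$. This proves (a). ∎

### 5.4 Universal Approximation

#### The Classes

Put $Q=6^q$ and $R_0=\ln^2n$. Let $\mathcal R$ consist of those numbers $R_0,R_0^2,R_0^4,\dots$ that are at most $n$, so that $|\mathcal R|=O(\ln\ln n)$. For $R\in\mathcal R$ and $0\le j\le q$ define

$$\gamma_j=R^{-6^{q-j}},\qquad n_0=n-a,\qquad n_j=\lceil\gamma_j^4n_{j-1}/4\rceil\quad(j\ge1).$$

Since $\prod_{j=1}^q\gamma_j^4=R^{-4(Q-1)/5}$, every $n_j$ is at least $nR^{-Q}$.

A *$j$-region* of $x$ is a set of $n_j$ positions outside $A$ on which at most $3\gamma_jn_j$ symbols of $x$ belong to $\{1,\dots,j\}$. The complement of $A$ is a $0$-region of every string, and no string has a $q$-region.

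Order the $n_j$-element sets outside $A$ greedily. Each set in turn is chosen to be a $j$-region for the largest $p$-mass of strings that have no $j$-region among the earlier sets. Let $\operatorname{rank}_j(x)$ be the index of the first $j$-region of $x$, or $\infty$ if there is none. The successive masses are nonincreasing and sum to at most one. Hence, for every set $N$ and every integer $k\ge1$,

$$p\{x:\ N\text{ is a }j\text{-region of }x,\ \operatorname{rank}_j(x)\ge k\}\le1/k.\tag{5}$$

Let $K_j^R(x)$ be the least element of $\{1,2,4,\dots\}\cup\{\infty\}$ that is at least $\ln\operatorname{rank}_j(x)$. Then $K_0^R=1$ and $K_q^R=\infty$. Let $s(x)$ be the smallest among the most frequent symbols of $x$ on $A$.

Two strings belong to the same *class* if they have the same $s$ and the same $K_j^R$ for all $j$ and $R$. Finite ranks are at most $2^n$, so the number $M$ of classes satisfies $\ln M=O((\ln\ln n)^2)$.

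For a given class, call $R\in\mathcal R$ *available at $B$* if $B\le nR^{-2Q}$ and none of $K_1^R,\dots,K^R_{q-1}$ lies in $(B/4,\,BR^Q]$.

**Proposition 8.** *Fix a class. Let $B\ge\Lambda(M)$, let $R$ be available at $B$, and let $|z|\le100B$. Let $\rho$ be a distribution on the completions of $z$ in the class that satisfies (3). Then $\rho$ has a move of cost $B/2$ and gain $2BR$, whose measure $\Gamma$ reveals at most $50BR$ new positions, all outside $A$.*

*Proof.* Let $j\ge1$ be the least index with $K_j^R>B/4$. Then $K_{j-1}^R\le B/4$, and availability gives $K_j^R>BR^Q$. Every string of the class has a $(j-1)$-region among the first $e^{B/4}$ sets. So some set $N$ is a $(j-1)$-region with $\rho$-probability at least $e^{-B/4}$. Let $\sigma$ be $\rho$ conditioned on this event. By (3) and $R\ge\ln^2n$,

$$\sigma\le e^{B/4}\rho\le e^{2BR}p.\tag{6}$$

We apply Lemma 7 to the masked positions of $N$, with

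$$\gamma=\gamma_j,\qquad\phi=\gamma^4,\qquad u=\lceil120BR\gamma^{-2}\rceil.$$

Since $R^{-Q/6}\le\gamma\le1/R$, we have $u\le BR^{Q/2}$. Hence $u+|z|\le2nR^{-3Q/2}\le n_{j-1}/2$. Moreover,

$$b\le242BR\gamma^2\ln n+B/8\le B/4.$$

The hypotheses of the lemma therefore hold, and $k=n_j$ is permitted in (b).

Suppose that (b) holds, with a set $N'$ of size $n_j$. For $x$ in the support of $\sigma$, the number of symbols smaller than $j$ on $N'$ is at most

$$3\gamma_{j-1}n_{j-1}=3\gamma^6n_{j-1}\le12\gamma^2n_j\le\gamma n_j.$$

So $N'$ is a $j$-region with $\sigma$-probability at least $\phi2^{-u-1}$. By (6), the strings of the class for which $N'$ is a $j$-region have $p$-mass at least

$$e^{-2BR}\phi2^{-u-1}\ge e^{-3u}>e^{-BR^Q/2}.$$

On the other hand, all strings of the class have $\operatorname{rank}_j>e^{BR^Q/2}$. This contradicts (5).

Thus (a) holds. As a move for $\rho$, it has cost at most $b+B/4\le B/2$ and gain at least $\gamma^2u/60\ge2BR$. It reveals at most $2\gamma^2u/5\le50BR$ positions. ∎

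#### The First Steps

Choose $t_0=\lceil\Lambda(1)/\ln2\rceil$ positions outside $A$ and treat one per step. Reveal it with probability $1/2$, drawing its symbol from $p$ conditioned on the symbols already revealed. The resulting state has the law of $x\sim p$ restricted to an independent uniform subset of these positions. This gives a partial coupling of mass one, with seed $B=t_0\ln2$.

Until the last steps we maintain the following property, where $B$ is the current seed on the class of $x$:

$$P(z,x)>0\quad\Longrightarrow\quad|z|\le100B\ \text{ and all of }A\text{ is masked in }z.\tag{7}$$

Apply Lemma 4 with the one-class partition and the moves of Lemma 5, doubling $B$ until $B\ge\Lambda(M)$. This takes $O(\ln\ln n)$ steps and preserves (7). By our assumption on $\delta$, we still have $B<cn/2$.

#### The Middle Steps

From now on we apply Lemma 4 with the $M$ classes. Each class follows its own schedule, and proceeds to the last steps as soon as its seed is at least $cn/2$.

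While $B<cn/2$, take the largest $R$ available at $B$, use Proposition 8, and set $B'=BR$. If no $R$ is available, use Lemma 5 and set $B'=2B$. Both choices preserve (7) and give $B'\le cn$.

We count these steps for one class. The values $B\le n$ at which $R$ is unavailable lie in the $q$ intervals

$$[K_j^RR^{-Q},\,4K_j^R)\quad(1\le j\le q-1),\qquad(nR^{-2Q},\,n],$$

where intervals with $K^R_j=\infty$ are omitted. Each has endpoint ratio at most $R^{2Q}$.

If a step uses $R$, then $R^2\in\mathcal R$ and $R^2$ is unavailable. So $B$ lies in one of $q$ fixed intervals with endpoint ratio at most $R^{4Q}$. The step multiplies $B$ by $R$, and $B$ never decreases. Hence at most $q(4Q+1)$ steps use this $R$.

If a step uses Lemma 5, then $R_0$ is unavailable. By the same reasoning there are at most $q(2Q\log_2R_0+1)$ such steps. The total is at most

$$q(4Q+1)|\mathcal R|+q(2Q\log_2R_0+1)=O(\ln\ln n).$$

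#### The Last Steps

Consider a class with seed at least $cn/2$ and most frequent symbol $s$ on $A$. We first reveal the positions of $A$ that do not carry $s$. The other positions of $A$ then have a known value, so they can serve as independent coins while the rest of the string is written.

Let $H$ be a large integer, and put

$$\gamma=\frac1{4H},\qquad B_*=\frac{a\ln(4H)}{48qH}.$$

Since $a$ is proportional to $n$, we can choose $H$, depending only on $q$, so that $\lceil n/H\rceil\ln q\le B_*/2$. We have $B_*\ge\Lambda(M)$ when $c_1$ is small enough. Put $D_0=A$, and split the other positions into blocks $D_1,\dots,D_H$ of size at most $\lceil n/H\rceil$.

For $h=0,\dots,H$ we apply Lemma 4 with $B'=B_*$ and the following move. Given $z$ and $\rho$, let $v$ be a most probable value of $x_{D_h}$. The row $\nu$ is defined as follows.

- If $h=0$, write $v_i$ at all $i\in A$ with $v_i\ne s$. If $h\ge1$, write $v$ on the masked positions of $D_h$.
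- Write $s$ at each remaining masked position of $A$, independently with probability $\gamma$ if $h<H$, and with probability one if $h=H$.

Retain the outcomes $z'$ in which the number of symbols written in the second item is between half and twice its mean. For these put $\Gamma(z',x)=\nu(z')\rho(x\mid x_{D_h}=v)$.

By induction on $h$, on the support of the coupling every position considered in the second item carries the symbol $s$ in $x$. Thus $z'\preceq x$. The number of these positions is at least $(a/q)(1-2\gamma)^h\ge a/(2q)$. By (1), the discarded mass is at most $2e^{-\gamma a/(16q)}$, which is at most $\epsilon$ for small $c_1$.

The cost is at most $|D_h|\ln q$. This is at most $cn/4$ for $h=0$ and at most $B_*/2$ for $h\ge1$, as Lemma 4 requires. For $h<H$, each retained outcome has $\nu(z')\le\gamma^{\gamma a/(4q)}=e^{-3B_*}$. Therefore

$$\Gamma(z',x)\le2e^{-3B_*}\Gamma_X(x)\le e^{-2B_*}\Gamma_X(x),$$

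which is the required gain. For $h=H$ the new state is complete, and the gain condition is vacuous. After this step the class places no further conditions on Lemma 4.

*Proof of Theorem 1.* After the first $t_0=O(\ln\ln n+\ln(1/\delta))$ steps, all classes finish within $O(\ln\ln n)$ applications of Lemma 4. The mass lost is $O(\epsilon\ln\ln n)\le\delta$. All states in the support of the final partial coupling are complete, so (2) gives the result. ∎

### 5.5 Discussion of the Proofs

The row used in Lemma 7 writes the same symbol everywhere, and so it is far from the conditional marginals of the target. The final distribution is nevertheless close to $p$, because the later steps account for the way the revealed positions were selected. This is how the construction avoids the assumptions behind the linear lower bound of Feng et al. (2025).

Theorem 1 concerns representation only. The kernels may require exponentially large descriptions, and we make no claim about learning them. The constant $C_q$ is also very large, so the theorem gives no useful bound for vocabularies comparable in size to $n$.

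## 6 Lower Bounds for Unmasking Samplers

Merkh and Montúfar (2019) bound the width of a layer by choosing a target that needs many product components. We use this principle at every step. Few states have few revealed positions, so few product distributions are available for the next step. We construct a target for which any product distribution that reveals many positions is compatible with only a small part of the mass.

### The Target

Put $\theta=\tau^{-(1+\eta)}$, so that $\theta+\theta^2<1$, and let $L=\lfloor(1-\eta)\log_\tau\ln n\rfloor$. Define

$$m_\ell=n^{1-\theta^\ell}\quad(0\le\ell\le L),\qquad d_\ell=m_{\ell-1}\ln^2n,\quad\phi_\ell=\frac{100\,d_\ell}{m_\ell}\quad(1\le\ell\le L).$$

We have $n^{\theta^L}\ge\exp((\ln n)^{\eta^2})$, which exceeds every fixed power of $\ln n$. The numbers $\phi_\ell=100\,n^{-\theta^{\ell-1}(1-\theta)}\ln^2n$ increase with $\ell$, and for $\ell\ge2$,

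$$\frac{\phi_{\ell-1}n}{m_\ell}=100\,n^{-\theta^{\ell-2}(1-\theta-\theta^2)}\ln^2n.$$

Hence, for large $n$ and all $1\le\ell\le L$,

$$\phi_\ell\le1,\qquad\sum_{k<\ell}2\phi_kn\le\frac{m_\ell}4,\qquad\sum_{k<\ell}(d_k+1)\le\frac{d_\ell}4.\tag{8}$$

A *template* is a string $t\in\{1,2,*\}^n$. For an array $w\in[0,1]^{n\times2}$ write $w(t)=\sum_{i:\,t_i\ne*}w_{i,t_i}$.

**Lemma 9.** *For large $n$ and each $1\le\ell\le L$, there is a list of $\lceil e^{d_\ell}\rceil$ templates with the following properties. Every template has at most $2\phi_\ell n$ revealed positions. For every array $w$ whose entries sum to at least $m_\ell/4$, fewer than $n^2$ members of the list have $w(t)<5d_\ell$.*

*Proof.* Choose all entries of all templates independently, giving each of the symbols $1$ and $2$ probability $\phi_\ell/2$. By (1), a template has too many revealed positions with probability at most $e^{-\phi_\ell n/3}\le e^{-33d_\ell}$. So the first property holds with probability tending to one.

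Round the entries of $w$ down to multiples of $1/n$. This does not increase $w(t)$, and leaves a sum of at least $m_\ell/5$. For a fixed rounded array, $\mathbb Ew(t)\ge10d_\ell$, and so $\Pr(w(t)<5d_\ell)\le e^{-5d_\ell/4}$. The probability that this happens for at least $n^2$ members of the list is at most

$$\big(\lceil e^{d_\ell}\rceil e^{-5d_\ell/4}\big)^{n^2}\le e^{-n^2}.$$

A union bound over the at most $(n+1)^{2n}$ rounded arrays finishes the proof. ∎

To sample from $p_n$, draw templates $t^1,\dots,t^L$ independently and uniformly from the $L$ lists. Set $x_i=t_i^\ell$ for the least $\ell$ with $t_i^\ell\ne*$, and set $x_i=1$ if there is no such $\ell$.

### Minimum Number of Steps

*Proof of Theorem 2.* Fix a sampler. By adding identity steps we may assume that it has exactly $L$ steps.

Call a state $z$ *fast at step $\ell$* if $|z|\le m_{\ell-1}$ and the expected number of revealed positions under $\kappa^\ell(\cdot\mid z)$ exceeds $m_\ell/2$. Take such a state and any templates $t^1,\dots,t^{\ell-1}$ from the earlier lists. Let $E$ be the union of their revealed positions. By (8), $|E|\le m_\ell/4$. For $s\in\{1,2\}$ define

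$$w_{i,s}=\kappa_i^\ell\big([q]\setminus\{s\}\mid z\big)\quad(i\notin E),\qquad w_{i,s}=0\quad(i\in E).$$

For $i\notin E$, the sum $w_{i,1}+w_{i,2}$ is at least the probability that $i$ is revealed in the next state. So the entries of $w$ sum to at least $m_\ell/4$.

Call a member $t$ of the $\ell$-th list *exceptional* if $w(t)<5d_\ell$ for some choice of the fast state and the earlier templates. There are at most $(qn+1)^{m_{\ell-1}}\le e^{d_\ell/4}$ fast states, and by (8) at most $e^{d_\ell/4}$ choices of earlier templates. By Lemma 9, the exceptional members form at most a fraction $n^2e^{-d_\ell/2}$ of the list.

Let $G$ be the set of strings generated by tuples with no exceptional member. Since $d_\ell\ge\ln^2n$,

$$p_n(G)\ge1-Ln^2e^{-(\ln^2n)/2}=1-o(1).$$

Now suppose that $Z_L\in G$. Since $|Z_0|\le m_0$ and $|Z_L|=n>m_L$, there is a step $\ell$ with $|Z_{\ell-1}|\le m_{\ell-1}$ and $|Z_\ell|>m_\ell$. We bound the probability of this for each $\ell$, conditioned on $Z_{\ell-1}=z$.

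If $z$ is not fast, then $|Z_\ell|>m_\ell$ has probability at most $e^{-m_\ell/6}$, by (1).

If $z$ is fast, we use that $Z_\ell$ has a completion in $G$. There must be templates $t^1,\dots,t^\ell$, with $t^\ell$ not exceptional, such that $Z_\ell$ does not contradict $t^\ell$ at any position outside $E$. For a fixed tuple, independence of the positions shows that this has probability

$$\prod_{i:\,t_i^\ell\ne*}(1-w_{i,t_i^\ell})\le e^{-w(t^\ell)}\le e^{-5d_\ell}.$$

There are at most $e^{2d_\ell}$ tuples. Altogether,

$$\mu_L(G)\le\sum_{\ell=1}^L\big(e^{-m_\ell/6}+e^{-3d_\ell}\big)=o(1).$$

Both estimates are uniform over samplers, and the error is at least $p_n(G)-\mu_L(G)=1-o(1)$. ∎

## 7 Conclusion

Over a fixed alphabet, independence within steps and the write-once restriction together cost $\Theta(\log\log n)$ steps in the worst case. The two bounds concern the same resource. The randomness stored in the current state determines how many product distributions the next step can choose among, and these in turn determine how much randomness the next state can store.

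### Open Problems

- Determine the leading constant for binary strings. Is the golden ratio in Theorem 2 the correct base of the logarithm?
- Determine the number of steps when the alphabet grows with $n$, and the number needed for exact representation.
- Our construction relies on random unmasking decisions. How many steps are needed if the set of positions to reveal must be a function of the current state?
- For which targets can the bound of Theorem 1 be attained by networks of polynomial size?
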